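# The Price of Stabilizing Direct Learning: A Sharp Trade-off under Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Stabilized Direct Learning (SD-Learning) estimates an individualized treatment rule by reweighting Direct Learning (D-Learning) with learned inverse variances. It gains precision under heteroscedasticity and, at a fixed homoscedastic law, loses none asymptotically. We ask how much can be gained if the second property must hold uniformly. We use the linear working model of SD-Learning, with fixed dimension and equal randomization. The *price* of an estimator is its worst relative excess mean squared error over D-Learning when the errors are independent and centered, share a finite variance of any size, and are otherwise arbitrary. Gains are measured at heteroscedastic laws with bounded sixth moments and variances bounded away from zero. For one treatment contrast, every estimator with price $\alpha$ gains at most order $\{\log(1/\alpha)\}^{-1/2}$, and vanishing price forces first-order equivalence to D-Learning. A guarded form of SD-Learning attains this order whenever reweighting helps and the variances are estimated consistently. For two or more contrasts under summed loss, the obstruction disappears: under a nondegeneracy condition, a positive gain is possible at vanishing price. We give one sufficient and one necessary condition for the full gain to be free.

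## 1. Introduction

Precision medicine seeks individualized treatment rules (ITRs), which choose a treatment from a patient's covariates. D-Learning (Tian et al., 2014; Qi and Liu, 2018) and its multi-arm extension (Qi et al., 2020) estimate such a rule by least squares on a transformed outcome. Shah, Fu and Kosorok (2023) proposed SD-Learning, which weights this regression by estimated inverse variances, and showed that it attains the variance of the optimally weighted estimator. Mo and Liu (2022) developed a related efficient method. From their simulations, Shah et al. conclude that stabilization costs little when the variance is constant and can help considerably when it is not.

Theory bearing on this conclusion is of two kinds. The first is pointwise and asymptotic. Nonparametric weights attain the efficiency bound (Carroll, 1982; Robinson, 1987; Chamberlain, 1987). Weighted and ordinary least squares can also be combined so that the result is asymptotically no worse than either (DiCiccio, Romano and Wolf, 2019). These results fix the error law before the sample size grows.

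The second kind holds in finite samples but restricts the estimator. Bryan, Zhou and Li (2024) characterize the fixed weights that improve on ordinary least squares. Hansen (2022) bounds the variance of unbiased estimators, and Pötscher and Preinerstorfer (2024) explain how restrictive such unbiasedness requirements are. Neither kind of result says what an arbitrary estimator can gain while remaining uniformly safe when the variance is constant. The question is natural for skewed outcomes, such as the CD4 counts that motivated SD-Learning. A subgroup may appear to have low variance only because its rare large responses have not yet been observed.

In this article we answer the question for a single treatment contrast, up to constant factors, in the linear working model with equal randomization. Safety is required over all independent centered errors with a common finite variance. At a fixed heteroscedastic law that satisfies our moment conditions and at which reweighting helps, the largest gain available at price $\alpha$ has exact order

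$$\{\log(1/\alpha)\}^{-1/2}.$$

The lower bound on risk assumes no linearity, unbiasedness, regularity or equivariance. We then show that the obstruction is one-dimensional. Under the average prediction error (APE) criterion with at least two coefficients, and a nondegeneracy condition on the variance function, a positive gain can be obtained at vanishing price.

Optimizing performance subject to a bound on maximum risk goes back to Hodges and Lehmann (1952); see also Bickel (1983). Our lower bound builds on the information-inequality proofs of admissibility of Hodges and Lehmann (1951) and Karlin (1958). It also uses the rare outliers of Bahadur and Savage (1956) and Catoni (2012). The new step is to embed a heteroscedastic law in a path of exactly homoscedastic laws that is almost an exponential family. Our constructions use a leave-one-out form of the Poisson identity of Hudson (1978). In several dimensions, they apply the shrinkage factor of Clevenson and Zidek (1975) to the outlying residuals.

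Section 2 defines the price and introduces the guarded estimator. Section 3 states the main theorems, Section 4 evaluates them in two examples, and Section 5 discusses their limits. All proofs are in the Supporting Information.

## 2. The Price of Stabilization

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $1(\cdot)$ for the indicator function.

### 2.1 D-Learning and SD-Learning Background

Consider a randomized trial with equal allocation. Let $Z$ collect a patient's treatment $A$ and covariates, and let $R$ be the outcome. With two arms, $A\in\{-1,1\}$, the transformed outcome is $Y=2RA$, and the regressor $X$ is the covariate vector. With $K$ arms, $Y=KR/(K-1)$, and $X$ is the Kronecker product of the covariates with the simplex code of $A$. In both cases, the working model of Shah et al. (2023) is

$$Y_i=x_i^\top\beta+\epsilon_i,\qquad E(\epsilon_i\mid z_i)=0,\qquad \beta\in\mathbb R^p, \tag{1}$$

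with independent errors. The conditional mean restriction requires the main effect to be zero or to have been removed. Our lower bounds remain valid in any larger model, whereas our constructions are for (1). We condition on $z_1,\dots,z_n$ throughout.

Let $G=\sum_i x_ix_i^\top$ be nonsingular. Fix a $p\times q$ contrast matrix $\Gamma$ of rank $q$, and standardize the target as

$$\theta=\Gamma_n^\top\beta,\qquad \Gamma_n=\Gamma(\Gamma^\top G^{-1}\Gamma)^{-1/2}.$$

D-Learning is ordinary least squares:

$$\hat\theta^D=\sum_i\ell_iY_i,\qquad \ell_i=\Gamma_n^\top G^{-1}x_i,\qquad \sum_i\ell_i\ell_i^\top=I_q .$$

When $q=1$, $\theta$ may be the treatment effect for one patient profile, on the $\sqrt n$ scale. When $q=p$, $\|\hat\theta-\theta\|^2=\sum_i\{x_i^\top(\hat\beta-\beta)\}^2$, which is $n$ times the APE.

Given variance estimates $\hat v_i$, SD-Learning is

$$\hat\theta^S=\sum_i w_iY_i,\qquad w_i=\Gamma_n^\top\Big(\sum_k x_kx_k^\top/\hat v_k\Big)^{-1}x_i/\hat v_i. \tag{2}$$

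### 2.2 Price and Gain

Let $\mathcal H_\sigma$ contain all laws in (1), for all $\beta$, under which every error has variance $\sigma^2$. The shape of the error distribution may differ between patients. D-Learning has risk exactly $q\sigma^2$ throughout $\mathcal H_\sigma$. For any estimator $T$, define

$$\operatorname{Price}_n(T)=\sup_{\sigma>0}\ \sup_{Q\in\mathcal H_\sigma}\frac{E_Q\|T-\theta\|^2}{q\sigma^2}-1 .$$

The price is nonnegative because least squares is minimax under Gaussian errors. It also controls the risk under unequal variances.

**Proposition 1.** *If $\operatorname{Price}_n(T)\le\alpha$, then $E\|T-\theta\|^2\le(1+\alpha)q\sigma^2$ under every law in (1) whose error variances are at most $\sigma^2$.*

The *gain* of $T$ at a heteroscedastic law $P$ is the risk of D-Learning minus the risk of $T$. Our asymptotic statements keep $p$ fixed and use the following assumptions.

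**Assumption 1.** The $z_i$ are realizations of independent copies of $Z$, $X$ is bounded, and $\Sigma=E(XX^\top)$ is nonsingular. Limits are understood to hold for almost every realization.

**Assumption 2.** Under $P$, the error variances are $v_i=\sigma_0^2(z_i)$, where $0<c_1\le\sigma_0^2\le c_2$, and $\sup_iE\epsilon_i^6<\infty$.

Put $\Gamma_0=\Gamma(\Gamma^\top\Sigma^{-1}\Gamma)^{-1/2}$ and $U_0=E(XX^\top/\sigma_0^2)$. The population coefficients of the two methods are $\ell=\Gamma_0^\top\Sigma^{-1}X$ and $w=\Gamma_0^\top U_0^{-1}X/\sigma_0^2$. Define

$$V_D=E(\sigma_0^2\ell\ell^\top),\qquad V_S=E(\sigma_0^2ww^\top)=E(\sigma_0^2\ell w^\top),\qquad \Omega=E(ww^\top).$$

Then $V_D$ and $V_S$ are the asymptotic variances of D-Learning and SD-Learning under $P$. The matrix $\Omega\succeq I_q$ measures how unequal the optimal weights are.

**Proposition 2.** *Let Assumptions 1 and 2 hold with Gaussian errors. Suppose that $T_n$ differs by $o_P(1)$ from (2) computed with the true variances. Then*

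$$\liminf_n\operatorname{Price}_n(T_n)\ge\frac{\|\Omega\|}{e\,q}-1 .$$

Full efficiency can therefore be arbitrarily expensive. We next describe an estimator whose price can be controlled.

### 2.3 Guarded SD-Learning

Set aside a pilot sample of $n_0$ patients, with $n_0\to\infty$ and $n_0/n\to0$, and index the remaining patients by $1,\dots,n$. The supremum in the price also ranges over the pilot errors. Counting the pilot patients in $G$ changes all risks by a uniform factor $1+o(1)$, so we leave them out.

Fix $0<\kappa<\max(1,q-1)$ and an integer $k_0\ge1$. If $q=1$, also fix a tolerance $0<\alpha\le1/3$ and put $L=\log(1/\alpha)$. The procedure has four steps.

1. **Initial fit.** From the pilot sample, obtain the D-Learning estimate $\tilde\beta$ and variance predictions $\hat v_i$, clipped to $[c_1,c_2]$. Any residual model may be used. Compute $w_i$ by (2), and put $u_i=w_i-\ell_i$ and $\hat\Omega=\sum_iw_iw_i^\top$.

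2. **Outliers.** Put $\hat e_i=Y_i-x_i^\top\tilde\beta$, $O=\{i:|\hat e_i|>n^{1/5}\}$, $N=|O|$, and $r_i=\hat e_i^2\,1(i\notin O)$.

3. **Check for heteroscedasticity.** Put $\hat s=\sum_i\hat v_i^{k_0}r_i/\sum_i\hat v_i^{k_0}$ and $\hat V=\sum_i\ell_i\ell_i^\top r_i$. If $q=1$, let $\hat W=(1-\kappa)\hat s-\hat V$. If $q\ge2$, let
$$\hat W=\min\Big\{(q-1-\kappa)\hat s-\operatorname{tr}\hat V+\lambda_{\min}(\hat V),\ \ \sum_i(\|\ell_i\|^2-\|w_i\|^2)r_i\Big\}.$$
Set $\hat\psi=\min\{1,(\log n)\max(\hat W,0)\}$.

4. **Guarded estimate.** Return
$$\hat\theta^G=\hat\theta^D+\hat\psi\Big(\gamma D-a_N\sum_{i\in O}\ell_i\hat e_i\Big). \tag{3}$$

Here $a_0=0$. For $q=1$, we use

$$D=\sum_iu_i\hat e_i\,1(O\subseteq\{i\}),\qquad \gamma=\Big(\frac{\kappa}{8L\hat\Omega}\Big)^{1/2},\qquad a_k=\frac{b_k}{k}.$$

With $\eta=1/(4L)$, the sequence starts at $b_0=0$, $b_1=\eta$, $b_2=2\eta$. It satisfies $b_k=b_{k-1}+8\eta^2/k$ for $3\le k\le1/\alpha$ and is constant afterwards. For $q\ge2$, we use

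$$D=1(N=0)\sum_iu_i\hat e_i,\qquad \gamma=\min\Big\{1,\frac{\kappa^2}{(2+\kappa)\|\hat\Omega\|}\Big\},\qquad a_k=\frac{\kappa}{k+\kappa}.$$

When $\hat\psi=1$ and there are no outliers, (3) moves a fraction $\gamma$ of the way from D-Learning to SD-Learning. Under a homoscedastic law, Step 3 can be misled when the tails carry a fixed share of the variance. In that case, shrinking the outliers recovers the loss caused by reweighting.

## 3. Theoretical Results

We first bound the gain of every estimator of one contrast.

**Theorem 1.** *Let $q=1$, $0<\alpha\le1/3$ and $L=\log(1/\alpha)$. There is an absolute constant $C$ such that the following hold.*

*(i) For every $n$, every design with $G$ nonsingular, and every Gaussian law $P$ in (1) with variances at most $c_2$, $\operatorname{Price}_n(T)\le\alpha$ implies*

$$E_P(T-\theta)^2\ge E_P(\hat\theta^D-\theta)^2-Cc_2L^{-1/2}.$$

*(ii) Under Assumptions 1 and 2, $\limsup_n\operatorname{Price}_n(T_n)\le\alpha$ implies*

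$$\liminf_nE_P(T_n-\theta)^2\ge V_D-Cc_2L^{-1/2}.$$

*(iii) Under Assumptions 1 and 2, $\operatorname{Price}_n(T_n)\to0$ implies $T_n-\hat\theta^D\to0$ in $P$-probability.*

By part (iii), an estimator that is uniformly as good as least squares under homoscedasticity must also agree with it under heteroscedasticity. The theorem applies even to estimators designed with full knowledge of $P$.

To evaluate the gain of (3), we add one assumption. It is not needed for the price guarantees.

**Assumption 3.** $\max_{i\le n}|\hat v_i-v_i|\to0$ in $P$-probability.

Let $v_*$ be the essential supremum of $\sigma_0^2(Z)$.

**Theorem 2.** *Let $q=1$. Under Assumption 1, $\limsup_n\operatorname{Price}_n(\hat\theta^G)\le\alpha$.*

*If Assumptions 2 and 3 also hold and $V_S<V_D$, then $V_D<v_*$. For $0<\kappa<1-V_D/v_*$ and all sufficiently large $k_0$,*

$$E_P(\hat\theta^G-\theta)^2\to V_D-\gamma_0(2-\gamma_0)(V_D-V_S),\qquad \gamma_0=\Big(\frac{\kappa}{8L\Omega}\Big)^{1/2}.$$

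For a given $P$, Assumption 3 can always be met by using $\sigma_0^2$ as a fixed working variance function. Hence, at every $P$ satisfying Assumptions 1 and 2 with $V_S<V_D$, the best asymptotic gain at price $\alpha$ lies between two positive multiples of $L^{-1/2}$. Equivalently, the least price of a gain $g$ is $\exp\{-\Theta(g^{-2})\}$ as $g\downarrow0$, with constants depending on $P$ and the contrast.

The situation changes in two dimensions. Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $V_D$, and put

$$\kappa_*=\sum_{j=2}^q(1-\lambda_j/v_*).$$

**Theorem 3.** *Let $q\ge2$. Under Assumption 1, $\operatorname{Price}_n(\hat\theta^G)\to0$.*

*Suppose that Assumptions 2 and 3 also hold, that $V_S\ne V_D$, and that $0<\kappa<\kappa_*$. For all sufficiently large $k_0$,*

$$E_P\|\hat\theta^G-\theta\|^2\to\operatorname{tr}V_D-\gamma_0(2-\gamma_0)\operatorname{tr}(V_D-V_S),\qquad \gamma_0=\min\Big\{1,\frac{\kappa^2}{(2+\kappa)\|\Omega\|}\Big\}.$$

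The condition $\kappa_*>0$ says that $v_*I_q-V_D=E\{(v_*-\sigma_0^2)\ell\ell^\top\}$ has rank at least two. In a two-arm trial, it holds whenever $\sigma_0^2$ is nonconstant and the covariates other than the intercept have a joint density.

If $\|\Omega\|\le\kappa_*-2$, we can choose $\kappa$ so that $\gamma_0=1$, and the full SD-Learning gain is free. If $\|\Omega\|>eq$ and $P$ is Gaussian, Proposition 2 rules out equivalence to optimal weighting at vanishing price. For large $q$, these thresholds have the same order whenever $\operatorname{tr}V_D/(qv_*)$ is bounded away from one.

## 4. Numerical Results

The following values are computed from the formulas above and are not simulations.

First consider a two-arm trial with error variance 1 in one arm and 9 in the other. Then $V_D=5I_q$, $V_S=1.8I_q$, $\Omega=1.64I_q$ and $\kappa_*=4(q-1)/9$. Table 1 shows how much of the SD-Learning gain can be kept at vanishing price.

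**Table 1.** Fraction of the SD-Learning gain attainable at vanishing price. The first entry is the maximum allowed by Theorem 1. The others are guarantees from Theorem 3, rounded down.

| Number of contrasts $q$ | 1 | 2 | 4 | 6 | 8 or more |
|---|---|---|---|---|---|
| Fraction of the gain | 0 | 0.09 | 0.54 | 0.91 | 1 |

Next let the treatment effect be constant, so that $p=q=1$. Suppose an observed subgroup containing 10% of patients has variance 1, while the rest have variance 100. Then $\Omega\approx8.42$. By Proposition 2, any estimator equivalent to optimal weighting at this Gaussian law has, for large $n$, more than three times the risk of D-Learning at some homoscedastic law.

## 5. Discussion

Whether stabilization can be uniformly safe depends on the loss. For one contrast, every gain has a positive price, although a small gain has an exponentially small one. For APE, the cost of reweighting can be offset by shrinking outliers across several directions. By Theorem 1(iii), an estimator that gains in this way must still have a positive price for some individual contrast.

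These results do not contradict the pointwise theory of Shah et al. (2023). Our least favorable laws change with $n$ and contain outliers of order $\sqrt n$ or larger. Their common variance may also be much larger than $c_2$. A known bound on the kurtosis would exclude them.

The constant in Theorem 1 is large, so the theorem identifies an order and does not give useful numerical bounds at ordinary tolerances. We have not determined the exact constant in the trade-off, or the exact boundary for free full efficiency when $q\ge2$. Extending the constructions to an unknown main effect and to observational data is also left open.

# Supporting Information

## Web Appendix A

We prove Propositions 1 and 2.

**Proof of Proposition 1.** Add to each error an independent symmetric variable that raises its variance to $\sigma^2$ and is nonzero with probability at most $\pi$. The new law belongs to $\mathcal H_\sigma$. Restricting its risk to the event that all added variables vanish gives $(1-\pi)^nE\|T-\theta\|^2\le(1+\alpha)q\sigma^2$. Let $\pi\downarrow0$. ∎

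**Proof of Proposition 2.** Let $w_i^0$ be the coefficients in (2) at the true variances, so that $\Omega_n=\sum_iw_i^0w_i^{0\top}\to\Omega$. Let $\xi$ be a leading unit eigenvector of $\Omega_n$, and put $f_i=\xi^\top w_i^0/\|\Omega_n\|^{1/2}$. Then $\sum_if_i^2=1$.

Fix $\sigma^2>c_2$. Whenever $f_i\ne0$, add $(\sigma^2-v_i)^{1/2}(N_i-f_i^2)/f_i$ to $\epsilon_i$, where the $N_i$ are independent Poisson variables with means $f_i^2$. The new errors are centered and have variances at most $\sigma^2$.

With probability $e^{-1}$, all $N_i$ vanish. Conditionally on this event, the data follow $P$ shifted by $-(\sigma^2-v_i)^{1/2}f_i$. The squared Mahalanobis length of the shift is at most $\sigma^2/c_1$, so the conditional laws are contiguous to $P$. Under them, $\xi^\top(T_n-\theta)$ is within $o_p(1)$ of a normal variable with bounded parameters and squared mean at least $(\sigma^2-c_2)\|\Omega_n\|$. Fatou's lemma along subsequences and Proposition 1 give

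$$\{1+\liminf_n\operatorname{Price}_n(T_n)\}\,q\sigma^2\ge e^{-1}(\sigma^2-c_2)\|\Omega\|.$$

Let $\sigma\to\infty$. ∎

## Web Appendix B

We prove two lemmas and Theorems 1–3.

### B.1 The lower bound

In this subsection, $C$ denotes absolute constants. Translating and rescaling the data and the estimator preserves the price, so we take $\beta=0$ under $P$ and $c_2=1$. We may assume that $L$ exceeds a large absolute constant, since the gain is at most one.

Put $y_i=\ell_iY_i$, $\rho_i=\ell_i^2$, $S=\sum_iy_i$ and $g=T-S$. Then $\sum_i\rho_i=1$. Outcomes with $\ell_i=0$ keep their law under $P$ throughout and are suppressed from the notation.

Suppose the $y_i$ are independent with means $\rho_i\vartheta$ and variances $\rho_i\sigma^2$, where $\sigma^2\ge1$. The vector $(\ell_i)$ lies in the column space of the design, so this is a law in (1) with $\theta=\vartheta$. If $\operatorname{Price}_n(T)\le\alpha$, Proposition 1 gives

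$$2\operatorname{cov}(S,g)+Eg^2\le\alpha\sigma^2,\qquad Eg^2\le6\sigma^2. \tag{B1}$$

Let $Q$ be a product law under which $y_i$ has an everywhere finite cumulant generating function $\rho_ik_i$. Put $k=\sum_i\rho_ik_i$ and $d_i=k-k_i$. Define the tilted law by $dQ_t=e^{tS-k(t)}dQ$. Write $\Pi_a$ for the law of independent Poisson counts with mean vector $a$.

**Lemma 1.** *Let $\operatorname{Price}_n(T)\le\alpha$, $0<\lambda\le1$, $H\ge1$ and $\max(1,72\Delta)\le\lambda H^2$. Suppose that, for all $i$ and $|t|\le L/4$,*

$$d_i'(0)=0,\quad |d_i''(0)|\le\Delta,\quad |d_i'''(t)|\le\Delta He^{H|t|/4},\quad k''(t)\le H^2e^{H|t|}.$$

*For $|t|\le\tau=L/(4H)$, there are laws $M_t$ of the form*

$$y_i=y_i^\circ+H\sum_{j\in\{\pm1,\pm2\}}jN_{ij},$$

*where $y^\circ\sim Q_t$ and the $N_{ij}$ are independent Poisson counts with means between $1/2$ and $3/2$ times $\lambda\rho_ie^{jHt}$, such that, with $B=H/L+\Delta^2/(\lambda H^3)$,*

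$$|E_{M_0}g|\le CB,\qquad E_{M_{t_*}}g^2\le CHB\quad\text{for some }t_*\in[0,1/H].$$

**Proof.** We first choose the counts so that $M_t$ is homoscedastic. Integrating the hypotheses gives $|d_i''|\le4\Delta e^{H|t|/4}$ and $|d_i'|\le16\Delta H^{-1}e^{H|t|/4}$.

Let $\omega_j(t)=[1+\exp\{-3\operatorname{sign}(j)Ht\}]^{-1}$. These functions satisfy

$$\omega_1+\omega_{-1}=1,\qquad |\omega_j'|\le3H\omega_j,\qquad \omega_j\le\min(1,e^{jHt-H|t|}).$$

For $\varsigma=\pm1$, define

$$e_{i,\varsigma}=\omega_\varsigma\Big(\frac{2\varsigma d_i'}{H}-\frac{d_i''}{H^2}\Big),\qquad e_{i,2\varsigma}=\frac{\omega_\varsigma}{2}\Big(\frac{d_i''}{H^2}-\frac{\varsigma d_i'}{H}\Big).$$

Then $\sum_jjHe_{ij}=d_i'$ and $\sum_j(jH)^2e_{ij}=d_i''$. Moreover,

$$|e_{ij}|\le36\Delta H^{-2}\omega_je^{H|t|/4}\le\tfrac12\lambda e^{jHt},\qquad |e_{ij}'|\le C\Delta H^{-1}\omega_je^{H|t|/4}.$$

Give $N_{ij}$ the mean $\rho_i\nu_{ij}$, where $\nu_{ij}=\lambda e^{jHt}+e_{ij}$. Under $M_t$, $y_i$ has mean $\rho_i\vartheta(t)$ and variance $\rho_i\sigma^2(t)$, where

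$$\vartheta(t)=k'(t)+\lambda\sum_jjHe^{jHt},\qquad \sigma^2(t)=k''(t)+\lambda\sum_j(jH)^2e^{jHt}.$$

Since $1\le\sigma^2(t)\le11H^2e^{2H|t|}$, (B1) applies.

Next, regard $M_t$ as the joint law of $y^\circ$ and the counts. Its score in $t$ is $S-\vartheta(t)+\xi_t$, where

$$\xi_t=\sum_{i,j}\frac{e_{ij}'-jHe_{ij}}{\nu_{ij}}(N_{ij}-\rho_i\nu_{ij}),\qquad E\xi_t^2=\sum_{i,j}\rho_i\frac{(e_{ij}'-jHe_{ij})^2}{\nu_{ij}}\le\frac{C\Delta^2}{\lambda H^2}e^{-H|t|/2}.$$

Put $m(t)=E_{M_t}g$. The density is continuously differentiable in $t$, and the second moments of $g$ and of the score are bounded on $[-\tau,\tau]$. By Cauchy–Schwarz and Fubini, $m$ is absolutely continuous, with $m'=\operatorname{cov}(S,g)+E(\xi_tg)$ almost everywhere. Hence (B1) gives

$$2m'(t)+\tfrac12E_{M_t}g^2\le F(t):=\alpha\sigma^2(t)+2E\xi_t^2. \tag{B2}$$

Since $\alpha=e^{-L}$,

$$\int_{-\tau}^{\tau}F\le11He^{-L/2}+C\Delta^2/(\lambda H^3)\le CB.$$

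Multiply (B2) by $\varphi^2$, where $\varphi(t)=1-|t|/\tau$, and integrate by parts on each half of the interval. Use $4\varphi|m|/\tau\le\varphi^2m^2/4+16/\tau^2$ and $m^2\le E_{M_t}g^2$. This yields

$$\tfrac14\int_0^\tau\varphi^2E_{M_t}g^2\,dt\le2m(0)+CB,\qquad \tfrac14\int_{-\tau}^0\varphi^2E_{M_t}g^2\,dt\le-2m(0)+CB.$$

Both left sides are nonnegative, so $|m(0)|\le CB$. The second conclusion follows because $\varphi\ge1/2$ on $[0,1/H]$. ∎

For a signed measure $\mu\ll M$, write $\|\mu\|_M=\|d\mu/dM\|_{L_2(M)}$. This norm is multiplicative over product measures, and

$$\Big|\int g\,d\mu\Big|\le(E_Mg^2)^{1/2}\|\mu\|_M. \tag{B3}$$

**Lemma 2.** *Suppose $0\le a\le\delta b$ coordinatewise, with $b>0$, and with $\delta$ and $\sum_jb_j$ bounded by absolute constants. Then $\|\Pi_a-\Pi_0\|_{\Pi_b}\le C\delta$.*

**Proof.** Write $|a|=\sum_ja_j$. Direct summation gives

$$\|\Pi_a-\Pi_0\|_{\Pi_b}^2=e^{|b|}\Big\{e^{-2|a|}\big(e^{\sum_ja_j^2/b_j}-1\big)+(1-e^{-|a|})^2\Big\}\le C\delta^2.\qquad∎$$

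**Proof of Theorem 1.** Let $\operatorname{Price}_n(T)\le\alpha$. We first treat a law $P$ under which the $y_i$ are independent and centered, with variances $\rho_iv_i\le\rho_i$. We suppose that their cumulant generating functions $\rho_if_i$ are finite and satisfy

$$|f_i'''(t)|\le1/L\qquad(|t|\le L). \tag{B4}$$

Gaussian laws satisfy (B4). On this interval, $0\le f_i''\le2$, and $f=\sum_i\rho_if_i$ satisfies $0\le f(t)\le t^2$. Put $h=L^{1/8}$.

*Step 1: $g$ is small.* Let $Q$ add to $y_i\sim P$ independent Poisson numbers of jumps of sizes $+1$ and $-1$, each with mean $\rho_i(1-v_i)/2$. Then

$$k_i(t)=f_i(t)+(1-v_i)(\cosh t-1).$$

Thus $k_i'(0)=0$, $k_i''(0)=1$, $k''\le2+\cosh t$, and

$$|k_i'''(t)|\le L^{-1}+|t|e^{|t|}\le9h^{-1}e^{h|t|/4}.$$

Lemma 1 applies with $H=h$, $\lambda=1$ and $\Delta=18h^{-2}$, and $B\le Ch^{-7}$.

Tilting preserves the independence of the components. Under $M_{t_*}$, the event that no jumps occur other than those of size $+h$ has probability at least $1/C$. Conditioning on it gives $t_1\in[0,1/h]$ and means $b_i\in[\rho_i/2,5\rho_i]$ such that

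$$E_{P_{t_1}\otimes\Pi_b}\,g^2\le Ch^{-6}, \tag{B5}$$

where the counts are those of the jumps of size $h$. Conditioning further on no jumps, and then using Hölder's inequality with $E_{P_{t_1}}(dP/dP_{t_1})^4\le C$, gives

$$E_{P_{t_1}}g^2\le Ch^{-6},\qquad \|g\|_{L_{3/2}(P)}\le Ch^{-3}. \tag{B6}$$

*Step 2: the mean of $g$ is smaller still.* For $s\in\{0,1/h\}$, let $Q^s$ add to $y_i\sim P_s$ a Poisson number of jumps of size $h$, with mean $\rho_i\pi_i$, where

$$\pi_i=\{2s-f_i'(s)\}/h\in[0,2h^{-2}].$$

In particular, $Q^0=P$. Now

$$k_i(t)=f_i(s+t)-f_i(s)+\pi_i(e^{ht}-1).$$

Hence $k_i'(0)=2s$, $0\le k_i''(t)\le2+2e^{h|t|}$, and $|k_i'''(t)|\le L^{-1}+2he^{h|t|}$. Lemma 1 applies with $H=h^3$ and $\Delta=4$, for both $\lambda=h^{-4}$ and $\lambda=1$. In both cases $B\le Ch^{-5}$.

The first choice of $\lambda$ gives

$$|E_{Q^s\otimes\Pi_a}g|\le Ch^{-5},\qquad a_{ij}\le\tfrac32h^{-4}\rho_i.$$

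The second gives, for some $t_2\in[0,1/H]$,

$$E_{Q^s_{t_2}\otimes\Pi_{b'}}\,g^2\le Ch^{-2},\qquad \rho_i/C\le b_{ij}'\le C\rho_i.$$

Also, $\|Q^s\|^2_{Q^s_{t_2}}=\exp\{k(t_2)+k(-t_2)\}\le C$. Apply (B3) and Lemma 2 to $Q^s\otimes(\Pi_a-\Pi_0)$. Removing the jumps added by Lemma 1 changes the mean of $g$ by at most $Ch^{-1}h^{-4}$. Therefore

$$|E_{Q^s}g|\le Ch^{-5}\qquad(s=0,\,1/h). \tag{B7}$$

*Step 3: $g$ is almost uncorrelated with $S$.* Take $s=1/h$. We have

$$\|P_s\|^2_{P_{t_1}}=\exp\{f(2s-t_1)-2f(s)+f(t_1)\}\le C.$$

Thus (B3), (B5) and Lemma 2 give $|E_{Q^s}g-E_{P_s}g|\le Ch^{-3}h^{-2}$.

Write $dP_s/dP=1+sS+r$, where $|r|\le2s^2e^{2|S|}$. Then $\|rP\|^2_{P_{t_1}}\le Cs^4E_Pe^{5|S|}\le Cs^4$. By (B3) and (B6), $|E_P(rg)|\le Ch^{-5}$. Together with (B7), these bounds give

$$s|E_P(Sg)|=|E_{P_s}g-E_Pg-E_P(rg)|\le Ch^{-5}.$$

Consequently,

$$|E_P(Sg)|\le Ch^{-4}=CL^{-1/2}. \tag{B8}$$

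Since $E_P(S+g)^2\ge E_PS^2+2E_P(Sg)$, part (i) follows.

*Step 4: non-Gaussian laws.* If $\limsup_n\operatorname{Price}_n(T_n)\le\alpha$, then the price is eventually at most $\alpha^{1/2}$. This only halves $L$, so we may assume that it is at most $\alpha$.

Put $\delta=1/(4L)$ and $\zeta_i=E\{y_i^21(|y_i|>\delta)\}$. Assumptions 1 and 2 imply $\sum_i\zeta_i\to0$. The mean $\mu_i$ of $y_i1(|y_i|\le\delta)$ satisfies $|\mu_i|\le\zeta_i/\delta$. Form $\tilde y_i$ from this truncated variable by replacing it, independently with probability $|\mu_i|/(\delta+|\mu_i|)$, by $-\delta\operatorname{sign}(\mu_i)$.

Then $\tilde y_i$ is centered, is bounded by $\delta$, and has variance in $[\rho_iv_i-\zeta_i,\rho_iv_i]$. Also, $\Pr(\tilde y_i\ne y_i)\le2\zeta_i/\delta^2$. Boundedness implies $|\tilde f_i'''|\le2\delta\tilde f_i''$, and hence $\tilde f_i''(t)\le e^{2\delta|t|}$. So the law of $\tilde y$ satisfies (B4), and (B6) and (B8) hold for the corresponding $\tilde S$ and $\tilde g$.

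The event $\mathcal B=\{\tilde y\ne y\}$ has probability tending to zero, and $\tilde S$ has uniformly bounded exponential moments. Thus $\|\tilde S1_{\mathcal B}\|_{L_3}\to0$. By Hölder's inequality, (B6) and (B8),

$$E_P(S+g)^2\ge E\{(\tilde S^2+2\tilde S\tilde g)1_{\mathcal B^c}\}\ge V_D-CL^{-1/2}-o(1).$$

This proves (ii). For (iii), (B6) and the coupling give $\limsup_nP(|g|>x)\le CL^{-3/8}/x$ for every $x>0$ and every large $L$. Let $L\to\infty$. ∎

### B.2 The guarded estimator

**Proof of Theorems 2 and 3.** Constants may now depend on the design, $\Gamma$, $c_1$, $c_2$ and the tuning parameters. They do not depend on the homoscedastic law or on the pilot outcomes.

We have $\|\ell_i\|+\|w_i\|\le Cn^{-1/2}$ and $\sum_iu_ix_i^\top=0$. Hence

$$\sum_iu_i\ell_i^\top=0,\qquad \hat\Omega=I_q+\sum_iu_iu_i^\top,\qquad 0<\gamma\le1.$$

For $q=1$, $b_k\le2\eta+8\eta^2L=4\eta\le1$. The increments of $b_k$ are nonincreasing, so $a_k$ is nonincreasing for $k\ge1$. For every $q$, $ka_k\le C$.

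Put $S=\sum_i\ell_i\epsilon_i$ and $U=\sum_iu_i\epsilon_i=\sum_iu_i\hat e_i$. Then

$$\|\hat\theta^G-\theta\|\le\|S\|+\|U\|+C\Big(n^{-1}\sum_i\hat e_i^2\Big)^{1/2}. \tag{B9}$$

*Step 1: removing the pilot error.* Take any sequence of laws in $\mathcal H_\sigma$, with $\sigma$ allowed to depend on $n$. Write $\hat e_i=\epsilon_i+\delta_i$ and $\bar\delta=\max_i|\delta_i|$. Then $E\bar\delta^2\le C\sigma^2/n_0$. By (B9), the event $\bar\delta>\sigma n_0^{-1/4}$ contributes $o(\sigma^2)$ to the risk.

It therefore suffices to bound the conditional risk along an arbitrary sequence of pilot outcomes with $\bar\delta\le\sigma n_0^{-1/4}$. Steps 2–5 are conditional on these outcomes.

Replacing $\hat e_i$ by $\epsilon_i$ in the parentheses of (3), while keeping $O$ unchanged, alters the estimator by at most $Cn^{-1/2}\bar\delta$. We make this replacement, and write

$$J=\sum_{i\in O}\ell_i\epsilon_i,\qquad \Xi=\gamma D-a_NJ.$$

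Define

$$p_i=\Pr(i\in O),\qquad m_i=E\{\epsilon_i1(i\in O)\},\qquad t_i=E\{\epsilon_i^21(i\in O)\}.$$

Put $\Lambda=\sum_ip_i$, $M=\sum_it_i\ell_i\ell_i^\top\preceq\sigma^2I_q$, and $\pi_k=\Pr(N=k)$. By Cauchy–Schwarz, $m_i^2\le p_it_i$ and $m_i^2\le p_i(1-p_i)\sigma^2$. A superscript $-i$ means that observation $i$ is omitted.

*Step 2: the check is effectively deterministic.* Let $\psi$ be $\hat\psi$ with each $r_i$ replaced by $Er_i$. The statistic $\hat W$ is a Lipschitz function of finitely many weighted sums of the $r_i$. Hence $|\hat\psi-\psi|$ is at most $C\log n$ times a finite sum of terms $|\sum_i\chi_i|$. In each term, $\chi_i$ is a centered function of $\epsilon_i$ bounded by $\zeta=Cn^{-3/5}$.

Expanding the products and using independence gives

$$E\Big\{\epsilon_k^2\Big(\sum_i\chi_i\Big)^2\Big\}\le n\zeta^2\sigma^2,\qquad E\Big\{\|U\|^2\Big(\sum_i\chi_i\Big)^2\Big\}\le3n\zeta^2E\|U\|^2.$$

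Since $\|\Xi\|^2\le C(\|U\|^2+n^{-1}\sum_i\epsilon_i^2)$, it follows that

$$E\|(\hat\psi-\psi)\Xi\|^2\le C\sigma^2n^{-1/5}\log^2n=o(\sigma^2).$$

We may thus study $S+\psi\Xi$. If $\psi=0$, there is no excess risk. If $\psi>0$, use $Er_i=\sigma^2-t_i+o(\sigma^2)$, which holds uniformly in $i$. For $q=1$, this gives

$$M\ge\kappa\sigma^2-o(\sigma^2). \tag{B10}$$

For $q\ge2$, it gives

$$\operatorname{tr}M-\|M\|\ge\kappa\sigma^2-o(\sigma^2),\qquad \sum_i(\|w_i\|^2-\|\ell_i\|^2)(\sigma^2-t_i)\le o(\sigma^2). \tag{B11}$$

By convexity in $\psi$, it remains to bound $E\|S+\Xi\|^2-q\sigma^2$ under (B10) or (B11).

*Step 3: two risk identities.* Let $\omega_i$ be fixed vectors with $\|\omega_i\|\le Cn^{-1/2}$. We claim that

$$E\Big\{\Big\|\sum_i\omega_i\epsilon_i\Big\|^21(N=0)\Big\}=\pi_0\sum_i\|\omega_i\|^2(\sigma^2-t_i)+R_\omega+O(\sigma^2/n), \tag{B12}$$

where $0\le R_\omega\le\sigma^2\pi_1\|\sum_i\omega_i\omega_i^\top\|$.

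This is trivial if $\pi_0=0$. Otherwise, given $N=0$, the errors are independent with means $\mu_i=-m_i/(1-p_i)$, and

$$\pi_0\sum_i\mu_i^2\le\sigma^2\pi_0\sum_i\frac{p_i}{1-p_i}=\sigma^2\pi_1.$$

Take $R_\omega=\pi_0\|\sum_i\omega_i\mu_i\|^2$. The claim then follows from

$$\pi_0\operatorname{var}(\epsilon_i\mid N=0)=(\sigma^2-t_i)\Pr(N^{-i}=0)-\pi_0\mu_i^2$$

and

$$\Pr(N^{-i}=0)=\pi_0+\Pr(O=\{i\}),\qquad \sum_i\Pr(O=\{i\})=\pi_1. \tag{B13}$$

For the second identity, put $J_2=\sum_{i\in O}\|\ell_i\|^2\epsilon_i^2$ and $J_\times=\|J\|^2-J_2$. The variable $a_{N^{-i}}J^{-i}$ is independent of $\epsilon_i$ and equals $a_NJ$ when $i\notin O$. Therefore

$$E(a_NS^\top J)=E\sum_{i\in O}\epsilon_i\ell_i^\top\{a_NJ-a_{N-1}(J-\ell_i\epsilon_i)\}.$$

Let $A_k=a_k^2+2(a_{k-1}-a_k)\ge0$ for $k\ge2$, and let $A_0=A_1=0$. Expanding the square gives

$$\mathcal E:=E\|S-a_NJ\|^2-q\sigma^2=E\{A_NJ_\times-(2a_N-a_N^2)J_2\}. \tag{B14}$$

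By passing to subsequences, we may assume that either $\Lambda\to\infty$ or $\Lambda$ is bounded. In the first case, $N\to\infty$ in probability. Then (B12) and (B13) give $E\|D\|^2=o(\sigma^2)$, while

$$E\|a_NJ\|^2\le C\sum_i\|\ell_i\|^2t_i\,E\{(1+N^{-i})^{-1}\}=o(\sigma^2).$$

The excess risk is then $o(\sigma^2)$. From now on, let $\Lambda$ be bounded. For every bounded function $F$,

$$E\{F(N)J_2\}=\sum_i\|\ell_i\|^2t_iEF(N^{-i}+1)=\operatorname{tr}M\cdot EF(N+1)+O(\sigma^2/n). \tag{B15}$$

*Step 4: the price for $q=1$.* By Cauchy–Schwarz, $J_\times\le(N-1)J_2$. For $k\ge1$,

$$(k-1)A_k-2a_k+a_k^2=b_k^2/k-2(b_k-b_{k-1}).$$

This quantity is at most $-(2\eta-2\eta^2)$ for $k=1,2$. It is at most zero for $3\le k\le1/\alpha$, and at most $\alpha$ for larger $k$. With $\bar\pi=\pi_0+\pi_1$, (B14) and (B15) give

$$\mathcal E\le\alpha\sigma^2-(2\eta-2\eta^2)M\bar\pi+o(\sigma^2).$$

Now $D=\sum_iu_i\epsilon_i1(N^{-i}=0)$. By independence, $\sum_iu_i\ell_i=0$ and (B13),

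$$E(SD)=\sigma^2\sum_iu_i\ell_i\Pr(N^{-i}=0)=O(\sigma^2/n).$$

Since $\gamma^2\hat\Omega=\kappa\eta/2$, (B12) and (B13) give

$$\gamma^2ED^2=\gamma^2\Big[E\{U^21(N=0)\}+\sum_iu_i^2t_i\Pr(N^{-i}=0)\Big]\le\tfrac12\kappa\eta\sigma^2\bar\pi+o(\sigma^2).$$

The product $Da_NJ$ vanishes unless $N=1$, so

$$2\gamma|E(Da_NJ)|\le2\gamma\eta\bar\pi\sum_i|u_i\ell_i|t_i\le2\gamma\eta\bar\pi\,\sigma(\hat\Omega M)^{1/2}\le\big(\tfrac12\kappa\eta\sigma^2+\eta^2M\big)\bar\pi.$$

Adding these bounds, and using $3\eta\le1$ and (B10), we obtain

$$E(S+\Xi)^2-\sigma^2\le\alpha\sigma^2+\eta\bar\pi(\kappa\sigma^2-M)+o(\sigma^2)\le\{\alpha+o(1)\}\sigma^2.$$

This is the price bound of Theorem 2.

*Step 5: the price for $q\ge2$.* By independence,

$$E(A_NJ_\times)=\sum_{i\ne k}\ell_i^\top\ell_k\,m_im_k\,EA_{N^{-i,-k}+2}.$$

Replacing $N^{-i,-k}$ by $N$ changes this by at most

$$C\sigma^2n^{-1}\sum_{i,k}(p_ip_k)^{1/2}(p_i+p_k)\le C\sigma^2n^{-1/2}\Lambda^{3/2}.$$

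Cauchy–Schwarz gives $\|\sum_i\ell_im_i\|^2\le\Lambda\|M\|$. Since $A_k$ is decreasing for $k\ge2$,

$$\Lambda\,EA_{N+2}\le\sum_ip_iEA_{N^{-i}+2}=E(NA_{N+1}).$$

Thus (B14) and (B15) imply

$$\mathcal E\le E\{NA_{N+1}\|M\|-(2a_{N+1}-a_{N+1}^2)\operatorname{tr}M\}+o(\sigma^2).$$

For $k\ge1$,

$$(k-1)A_k\le\frac{\kappa\{(k-1)\kappa+2k\}}{(k+\kappa)^2},\qquad 2a_k-a_k^2=\frac{\kappa(2k+\kappa)}{(k+\kappa)^2}.$$

By (B11) and $\|M\|\le\sigma^2$, the integrand at $N=k-1$ is, up to a uniform $o(\sigma^2)$, at most

$$\frac{\kappa^2}{(k+\kappa)^2}\{(k-2)\|M\|-(2k+\kappa)\sigma^2\}\le-\frac{\kappa^2\sigma^2}{k+\kappa}.$$

Keeping only the term $N=1$ gives

$$\mathcal E\le-\frac{\kappa^2}{2+\kappa}\sigma^2\pi_1+o(\sigma^2). \tag{B16}$$

The term $\gamma D$ acts only on $\{N=0\}$, where $J=0$. By convexity, (B12) and (B11), it increases the risk by at most

$$\gamma E\Big[\Big\{\Big\|\sum_iw_i\epsilon_i\Big\|^2-\|S\|^2\Big\}1(N=0)\Big]\le\gamma\|\hat\Omega\|\sigma^2\pi_1+o(\sigma^2).$$

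Since $\gamma\|\hat\Omega\|\le\kappa^2/(2+\kappa)$, this increase is offset by (B16). The excess risk is at most $o(\sigma^2)$, which is the price bound of Theorem 3.

*Step 6: the risk under $P$.* Let $q=1$ and suppose $V_D=v_*$. Since $E\ell^2=1$, we have $\sigma_0^2\ell=v_*\ell$ almost surely. Hence $V_S=E(\sigma_0^2\ell w)=v_*E(\ell w)=v_*=V_D$. So $V_S<V_D$ implies $V_D<v_*$.

Now let Assumptions 1–3 hold. The sixth-moment bound gives $\Pr(\max_i|\epsilon_i|>n^{1/5}/2)\le Cn^{-1/5}$, and $\bar\delta\to0$ in probability. Hence $\Pr(N=0)\to1$. By Chebyshev's inequality, conditionally on the pilot sample,

$$\hat V\to V_D,\qquad \sum_i\|w_i\|^2r_i\to\operatorname{tr}V_S,\qquad \hat s\to\frac{E\sigma_0^{2k_0+2}}{E\sigma_0^{2k_0}}$$

in probability. The last ratio tends to $v_*$ as $k_0\to\infty$. Also, $V_D-V_S=E\{\sigma_0^2(\ell-w)(\ell-w)^\top\}$ has positive trace when it is nonzero. Under the conditions of either theorem, $\hat W$ therefore has a positive limit for all large $k_0$, and $\Pr(\hat\psi=1)\to1$.

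On $\{N=0,\hat\psi=1\}$,

$$\hat\theta^G-\theta=\sum_i\{(1-\gamma)\ell_i+\gamma w_i\}\epsilon_i.$$

Both this sum and the right side of (B9) have bounded fourth moments, so the complementary event contributes $o(1)$ to the risk. The coefficients depend only on the design and the pilot sample, and $\gamma\to\gamma_0$ in probability. Bounded convergence gives

$$E_P\|\hat\theta^G-\theta\|^2\to(1-\gamma_0)^2\operatorname{tr}V_D+\gamma_0(2-\gamma_0)\operatorname{tr}V_S,$$

which is the limit stated in both theorems. ∎
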